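# Context-Free Languages with and without Computable Distributional Categories

Claude

*Autonomous unpublished manuscript*

## Abstract

In the "dual" approach to distributional learning, the nonterminals of a grammar stand for sets of strings, or categories, which form a sound pre-fixed point of the grammar. We study the case where the grammar is arbitrary and a category may be any decidable set in which membership depends only on the distribution of the string. We show that every deterministic context-free language has such categories. They are defined by possibly infinite sets of positive and negative contexts and, for a fixed language, are decidable in randomized polynomial time. For some deterministic languages, no computable monotone test can replace the negative contexts. On the other hand, there is a union of two deterministic languages for which distributional categories, for any grammar, compute the halting problem. This remains true when distributional sets may be combined by extended regular expressions. Between these extremes, the nesting depth of negation gives a strict infinite hierarchy.

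**Keywords:** distributional learning; membership queries; context-free grammars; deterministic pushdown automata; computability

## 1. Introduction

A "dual" distributional learner (Clark and Yoshinaka, 2016) attaches to each nonterminal $A$ a set $X_A$ of strings, which we call its *category*, and tests membership in $X_A$ by querying the target language $L$. It keeps a production $A_0 \to w_0 A_1 w_1 \dots A_n w_n$ until it finds a counterexample to

$$X_{A_0} \supseteq w_0\, X_{A_1}\, w_1 \dots X_{A_n}\, w_n, \tag{1}$$

and it treats $A$ as initial until it finds a counterexample to $X_A \subseteq L$. Kanazawa and Yoshinaka (2021) took the categories to be finite unions of sets

$$C^{\triangleleft} \cap D^{\overline{\triangleleft}} = \{\, x \mid uxv \in L \text{ for all } (u,v) \in C,\ uxv \notin L \text{ for all } (u,v) \in D \,\}, \tag{2}$$

with $C$ and $D$ finite. They showed that $|C|$ and $|D|$ determine a hierarchy, and that $\overline{O_2} = \{\, x \in \{a,b\}^* \mid |x|_a \neq |x|_b \,\}$ lies outside it. They asked whether unions add power, and raised the broader issue of where the limits of such learning lie.

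These separations depend on the set of contexts being fixed. They disappear when longer strings may be tested in more contexts (Section 2). Yet to search for counterexamples to (1), a learner only needs its tests to terminate. To be distributional, a test only needs to agree on strings that occur in the same contexts. So let $\mathbf{DT}$, for "distributionally testable", be the class of languages having a grammar whose categories satisfy (1), are sound, and meet these two requirements. Let $\mathbf{DT}(n)$ be the subclass where the tests use at most $n-1$ nested negations. Does $\mathbf{DT}$ contain all context-free languages, and does negation still matter?

If decidability is dropped, positive contexts suffice for every grammar, since the closed sets of the syntactic concept lattice can serve as categories (Clark, 2015). We prove that with decidability,

$$\mathbf{DT}(1) \subsetneq \mathbf{DT}(2) \subsetneq \cdots \subsetneq \bigcup_n \mathbf{DT}(n) \subsetneq \mathbf{DT} \subsetneq \mathbf{CFL},$$

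while the deterministic context-free languages satisfy

$$\mathbf{DCFL} \subseteq \mathbf{DT}(2), \qquad \mathbf{DCFL} \not\subseteq \mathbf{DT}(1).$$

For a deterministic language, the categories can be taken of the form (2) with $C$ and $D$ possibly infinite. Contexts of quadratic length suffice, and membership is decidable in randomized polynomial time. The language outside $\mathbf{DT}$ is a union of just two deterministic languages. The finite levels are separated by languages from the 2021 hierarchy, which answers the question about unions in a strong form.

The closest earlier work is that of Kanazawa and Yoshinaka (2023; see also Kanazawa, 2023). They allow extended regular expressions over the atoms $uxv \in L$ and obtain a larger, still proper, subclass of the context-free languages. Our counterexample resists such expressions even when all decidable distributional sets are admitted as atoms. Kanazawa and Kappé (2018) observed that equality of distributions is undecidable for context-free grammars, but decidable for deterministic languages by the theorem of Sénizergues (2001). Inclusion of deterministic languages is undecidable (Friedman, 1976). These facts do not settle our questions, because both the grammar and the categories may be chosen to avoid the hard instances.

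Our results concern the existence of categories. The negative ones apply, regardless of running time, to any learner that converges to sound categories satisfying (1) and has terminating tests of the stated kind for them. They do not apply to identification by enumeration (Gold, 1967), or to primal learners, which need not decide their categories. The positive result constructs tests from an automaton and is not itself a learning algorithm.

## 2. Preliminaries

A CFG $G = (N, \Sigma, P, I)$ has a set $I$ of initial nonterminals. We write $L(G,A)$ for the set of terminal strings derived from $A$, and $C(G,A)$ for the set of pairs $(u,v)$ of terminal strings such that $S \Rightarrow^* uAv$ for some $S \in I$. A family $(X_A)_{A \in N}$ is a *sound pre-fixed point* (SPP) of $G$ if it satisfies (1) for every production and $X_A \subseteq L(G)$ for every $A \in I$. Induction on derivations gives

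$$L(G,A) \subseteq X_A, \qquad u X_A v \subseteq L(G) \quad \text{for all } (u,v) \in C(G,A). \tag{3}$$

An SPP *computes* a set if that set is decidable with oracles for the $X_A$.

Fix a context-free language $L$. A context $(u,v)$ has *length* $|uv|$, and it *accepts* $x$ if $uxv \in L$. Let $C^{\triangleleft}$ be the set of strings accepted by all contexts in $C$, and $D^{\overline{\triangleleft}}$ the set of strings accepted by none in $D$. Let $X^{\triangleright}$ be the set of contexts that accept all strings in $X$. Sets of the form $C^{\triangleleft}$ are *closed*. If $(X_A)$ is an SPP, so is $(X_A^{\triangleright\triangleleft})$ (Clark, 2015; Kanazawa and Yoshinaka, 2021).

The class $\mathbf{FCP}(k,l,m)$ consists of the languages having a CFG with an SPP whose components are unions of $m$ sets (2), each with $1 \le |C| \le k$ and $|D| \le l$. We write $\mathbf{FCP}(k,l)$ when $m = 1$.

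The *distribution* of $x$ is $\{x\}^{\triangleright}$, and $x \preccurlyeq y$ means $\{x\}^{\triangleright} \subseteq \{y\}^{\triangleright}$. A set is *distributional* if it never separates two strings with the same distribution. An *alternating chain* of length $n$ for $X$ is a sequence

$$x_1 \preccurlyeq x_2 \preccurlyeq \dots \preccurlyeq x_n, \qquad x_i \in X \iff i \text{ is odd}.$$

The *rank* of $X$ is the supremum of the lengths of such chains. A set of finite rank is distributional. The sets of rank at most 1 are the *upper sets* of $\preccurlyeq$. A set of the form (2) has rank at most 2, even if $C$ and $D$ are infinite. By the pigeonhole principle, a union of $m$ such sets has rank at most $2m$.

A language is in $\mathbf{DT}$ if some CFG for it has an SPP of decidable distributional sets. It is in $\mathbf{DT}(n)$ if these sets can be chosen of rank at most $n$. Thus

$$\mathbf{FCP}(k,0,m) \subseteq \mathbf{DT}(1), \qquad \mathbf{FCP}(k,l,m) \subseteq \mathbf{DT}(2m). \tag{4}$$

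These classes are exactly what one gets by letting the set of contexts grow with the string. A *test* is a Boolean combination of finitely many atoms $uxv \in L$ in the variable $x$. It is *positive* if it uses only $\wedge$, $\vee$ and the two constants. A sequence $(\varphi_t)_{t \ge 0}$ of tests *defines* $X$ if $x \in X \iff \varphi_t(x)$ whenever $|x| \le t$. Part (ii) below adapts the classical connection between alternation and negation (cf. Markov, 1958).

**Proposition 1**

(i) *A set is decidable and distributional if and only if it is defined by a computable sequence of tests.*

(ii) *For $n \ge 1$, a set is decidable and of rank at most $n$ if and only if it is defined by a computable sequence of tests of the form*

$$\psi_1 \wedge \neg(\psi_2 \wedge \neg(\cdots \wedge \neg \psi_n)), \qquad \psi_1, \dots, \psi_n \text{ positive}. \tag{5}$$

**Proof** A set defined by a computable sequence of tests is clearly decidable and distributional. If $U$ is an upper set, deleting the first element of an alternating chain for $U - Y$ leaves an alternating chain for $Y$. So (5) defines a set of rank at most $n$. Since every chain lies in some $\Sigma^{\le t}$, the "if" directions follow.

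Conversely, let $X$ be decidable. For a finite set $F$ of contexts, let $\preccurlyeq_F$ compare distributions restricted to $F$. Given $t$, the relations $\preccurlyeq_F$ and $\preccurlyeq$ agree on $\Sigma^{\le t}$ for all sufficiently large $F$. For (i), we can therefore search until we find an $F$ that distinguishes members from nonmembers of $X$ within $\Sigma^{\le t}$, and read off $\varphi_t$.

For (ii), search for an $F$ such that $\Sigma^{\le t}$ contains no alternating $\preccurlyeq_F$-chain of length $n+1$. Let $\psi_i(x)$ say that $y \preccurlyeq_F x$ for the last element $y$ of some alternating $\preccurlyeq_F$-chain of length $i$ in $\Sigma^{\le t}$. This is a positive test. For $|x| \le t$, the indices $i$ with $\psi_i(x)$ form an initial segment $\{1, \dots, j\}$, where $0 \le j \le n$. We have $x \in X$ exactly when $j$ is odd, since otherwise $x$ would extend a chain of length $j$. So (5) agrees with $X$ on $\Sigma^{\le t}$. ■

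The next fact shows that the halting problem is the most that a lower bound can demand.

**Proposition 2** *Every CFG has an SPP of closed sets that are decidable with an oracle for the halting problem.*

**Proof** Go through all pairs $(A,x)$, adding the production $A \to x$ to the current grammar whenever its language remains $L$. The oracle decides this condition. Let $X_A$ be the set of $x$ for which $A \to x$ is added.

The resulting infinite grammar generates $L$. If it derives $x$ from $A$, then adding $A \to x$ was harmless, so $x \in X_A$. Hence $(X_A)$ is an SPP. If $(X'_A)$ is a componentwise larger SPP, then adding $A \to x$ was also harmless for every $x \in X'_A$. So $(X_A)$ is maximal, and $X_A = X_A^{\triangleright\triangleleft}$. ■

The languages in Proposition 4 and Theorems 5 and 6 of Kanazawa and Yoshinaka (2021) all belong to $\mathbf{DT}(1)$. To see this, take a grammar without useless nonterminals and the SPP $(L(G,A)^{\triangleright\triangleleft})$. For $\overline{O_2}$, the component at $A$ consists of the strings $x$ whose value $|x|_a - |x|_b$ is attained in $L(G,A)$. It is decidable by Parikh's theorem. The other languages are contained in $a^* b^* \#^* d^*$, so the components are definable in Presburger arithmetic.

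## 3. Testability of Deterministic Languages

We use deterministic pushdown automata (DPDAs) in the following normal form. There is a state set $Q$, a stack alphabet $\Gamma$, and an initial configuration $q_0 Z_0$. Stacks are written with the top on the left. Each *mode* $pZ \in Q \times \Gamma$ is of one of two kinds:

- a *reading* mode has exactly one rule $pZ \xrightarrow{a} q\eta$ for each $a \in \Sigma$;
- a *popping* mode has a single rule $pZ \xrightarrow{\varepsilon} q$.

Some reading modes are *accepting*. A string belongs to $L(p\gamma)$ if the automaton, started in $p\gamma$, is in an accepting mode after reading the string and making all subsequent $\varepsilon$-moves. A configuration with empty stack has empty language.

Every deterministic language is $L(q_0Z_0)$ for such an automaton. Start with a DPDA that always scans its whole input (Hopcroft and Ullman, 1979, Chapter 10), record in the state whether a final state has occurred since the last input letter, and contract the maximal $\varepsilon$-computation from each mode.

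We need Theorem 7 of Jančar (2021). A *first-order grammar* is a finite set of labeled root-rewriting rules $f(\xi_1, \dots, \xi_m) \xrightarrow{a} E$, where $E$ is a finite term over the variables $\xi_i$. The theorem says that for each such grammar there is a constant $c$ with the following property: two non-bisimilar terms with $s$ distinct subterms in total are not $k$-step bisimilar for any $k > cs^2$. For deterministic grammars, $k$-step bisimilarity means having the same action sequences of length at most $k$.

**Lemma 3** *For a fixed DPDA, two configurations with different languages and stack heights at most $n$ are distinguished by a string of length $O((n+1)^2)$.*

**Proof** We use the standard translation into terms. Take a $|Q|$-ary symbol $f_{pZ}$ for each reading mode, and a constant $\bot$. Put $T(p,\varepsilon) = \xi_p$ and

$$T(p, Z\gamma) = \begin{cases} T(q,\gamma) & \text{if } pZ \xrightarrow{\varepsilon} q, \\ f_{pZ}\big((T(q,\gamma))_{q \in Q}\big) & \text{if } pZ \text{ is reading.} \end{cases}$$

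The rules are $f_{pZ}(\vec{\xi}) \xrightarrow{a} T(q,\eta)$ for $pZ \xrightarrow{a} q\eta$, then $f_{pZ}(\vec{\xi}) \xrightarrow{\#} \bot$ for accepting $pZ$, and $\bot \xrightarrow{a} \bot$ for $a \in \Sigma$. Here $\#$ is a new action.

Substituting $\bot$ for the variables of $T(p,\gamma)$ gives a term with at most $|Q||\gamma| + 1$ distinct subterms. Its action sequences form the set $\Sigma^* \cup L(p\gamma)\#\Sigma^*$. Now apply Jančar's theorem. ■

Recall that a set is in $\mathrm{coRP}$ if some randomized polynomial-time algorithm always accepts its members and rejects each nonmember with probability at least $1/2$.

**Theorem 4** *For every deterministic context-free language $L$, there are a CFG $G$ for $L$, sets $C_A$ and $D_A$ of contexts, and a constant $c$ such that the sets $X_A = C_A^{\triangleleft} \cap D_A^{\overline{\triangleleft}}$ satisfy the following:*

(i) *$(X_A)_{A \in N}$ is an SPP of $G$.*

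(ii) *If $x \notin X_A$, this is witnessed by a context in $C_A \cup D_A$ of length at most $c(|x|+1)^2$.*

(iii) *Each $X_A$ is in $\mathrm{coRP}$.*

*In particular, $\mathbf{DCFL} \subseteq \mathbf{DT}(2)$.*

**Proof** Fix a DPDA for $L$ in normal form. The grammar $G$ has a nonterminal $[pZ]$ for each mode, and a nonterminal $[pZq]$ whenever $pZ \xrightarrow{w} q$ for some string $w$. Its initial nonterminal is $[q_0Z_0]$. It has the productions $[pZq] \to \varepsilon$ for $pZ \xrightarrow{\varepsilon} q$, and $[pZ] \to \varepsilon$ for accepting $pZ$. For each rule $pZ \xrightarrow{a} s_0 Y_1 \dots Y_k$, it also has all productions

$$\begin{aligned}
[pZs_k] &\to a\,[s_0Y_1s_1] \dots [s_{k-1}Y_ks_k], \\
[pZ] &\to a\,[s_0Y_1s_1] \dots [s_{j-1}Y_js_j]\,[s_jY_{j+1}] \qquad (0 \le j < k)
\end{aligned}$$

whose nonterminals exist. As usual, $[pZq]$ generates $\{\, w \mid pZ \xrightarrow{w} q \,\}$ and $[pZ]$ generates $L(pZ)$. Note for later use that all these languages are deterministic.

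Let $R_{pZ}$ be the set of $\gamma$ such that $pZ\gamma$ is reachable from $q_0Z_0$. This set is regular (Büchi, 1964). Writing $x^{-1}K = \{\, v \mid xv \in K \,\}$, define

$$\begin{aligned}
X_{[pZq]} &= \{\, x \mid x^{-1}L(pZ\gamma) = L(q\gamma) \text{ for all } \gamma \in R_{pZ} \,\}, \\
X_{[pZ]} &= \{\, x \mid x \in L(pZ\gamma) \text{ for all } \gamma \in R_{pZ} \,\}.
\end{aligned} \tag{6}$$

Whenever $q_0Z_0 \xrightarrow{u} pZ\gamma$, we have $u^{-1}L = L(pZ\gamma)$. For all such $u$ and $\gamma$, put $(u,v)$ into $C_{[pZq]}$ if $v \in L(q\gamma)$, and into $D_{[pZq]}$ otherwise. Also put $(u,\varepsilon)$ into $C_{[pZ]}$, and let $D_{[pZ]} = \varnothing$. Then the sets (6) have the required form.

To prove (i), consider a production arising from $pZ \xrightarrow{a} s_0Y_1 \dots Y_k$. Let $\gamma \in R_{pZ}$, and choose $x_i \in X_{[s_{i-1}Y_is_i]}$ for each triple on its right-hand side. Since these triples are nonterminals of $G$, the successive configurations $s_iY_{i+1} \dots Y_k\gamma$ are reachable. Induction on $i$, using (6), gives

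$$(ax_1 \dots x_i)^{-1} L(pZ\gamma) = L(s_iY_{i+1} \dots Y_k\gamma).$$

This yields (1) for both kinds of production. The $\varepsilon$-productions are immediate. Finally, $X_{[q_0Z_0]} \subseteq L$ because $\varepsilon \in R_{q_0Z_0}$.

For (ii) and (iii), we first bound the stacks that need to be examined.

**Claim 1** If $x \notin X_A$, the condition in (6) fails for some $\gamma$ of length $O(|x|+1)$.

A string $g \in \Gamma^*$ induces a partial map on $Q$, sending $r$ to $r'$ when $\varepsilon$-moves lead from $rg$ to $r'$. Choose a homomorphism $\mu$ from $\Gamma^*$ onto a finite monoid $\mathcal{M}$ that determines this map and recognizes every $R_{pZ}$. Let $\kappa = (|Q|+1)|\mathcal{M}|$.

Take a shortest $\gamma \in R_{pZ}$ for which the condition fails. Consider the maximal computation from $pZ\gamma$ that reads a prefix of $x$. It either empties the stack, or reads all of $x$ and stops in a reading mode. In both cases the language of its last configuration is $x^{-1}L(pZ\gamma)$.

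Mark each position of $\gamma$ that comes to the top of the stack in a reading mode. At most $|x|+1$ positions are marked. Write $\gamma = \gamma' g_0 \gamma''$, where $g_0$ is a maximal nonempty block of unmarked positions. It suffices to prove $|g_0| \le \kappa$.

The block $g_0$ is either popped entirely by consecutive $\varepsilon$-moves or never exposed. Let $\mu(g) = \mu(g_0)$, so that $\gamma' g \gamma'' \in R_{pZ}$, and replace $g_0$ by $g$.

- In the first case, the last configuration does not change.
- In the second case, it becomes $r\eta g\gamma''$, where $r$ and $\eta \ne \varepsilon$ do not depend on $g$.

In neither case is the acceptance of $x$ affected. Since $g$ can be chosen shorter than $|\mathcal{M}|$, this settles $A = [pZ]$.

For $A = [pZq]$, we use linear algebra over a division ring, a method familiar from Harju and Karhumäki (1991). Identify languages with their characteristic series in $\mathbb{Q}\langle\langle \Sigma \rangle\rangle$. This ring embeds in a division ring $\mathbb{D}$. Indeed, the series with well-ordered support over an ordered group form a division ring (Neumann, 1949). Order the free group on $\Sigma$ first by exponent sum and then by any two-sided invariant order. Then $\Sigma^*$ is well-ordered.

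Let $\ell(\zeta)$ be the column vector indexed by $Q \cup \{*\}$ with entry $L(r\zeta)$ at $r$ and entry $1$ at $*$. By determinism,

$$L(rY\zeta) = L(rY) + \sum_{r' \in Q} \{\, w \mid rY \xrightarrow{w} r' \,\} \cdot L(r'\zeta)$$

holds as an identity of series. Thus $\ell(Y\zeta) = M_Y \ell(\zeta)$ for a matrix $M_Y$ independent of $\zeta$. Write $M_g$ for the product of these matrices along $g$, and put $\rho = \ell(\gamma'')$.

There is a row vector $\lambda$ such that

$$x^{-1}L(pZ\gamma' g\gamma'') - L(q\gamma' g\gamma'') = \lambda M_g \rho \qquad \text{whenever } \mu(g) = \mu(g_0). \tag{7}$$

To see this, note that the second term on the left is the $q$-entry of $M_{\gamma'}M_g\rho$. In the first case above, the first term is a fixed series times the $*$-entry of $M_g\rho$. In the second case, it is the $r$-entry of $M_\eta M_g\rho$.

For $s \in \mathcal{M}$, let $V_{s,n}$ be the right $\mathbb{D}$-vector space spanned by the vectors $M_g\rho$ with $\mu(g) = s$ and $|g| \le n$. These spaces increase with $n$ and satisfy

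$$V_{s,n+1} = V_{s,0} + \sum_{\mu(Y)s' = s} M_Y V_{s',n}.$$

So once a step changes none of them, no later step does. Their dimensions sum to at most $\kappa$, so they are constant from $n = \kappa$ on.

Now $\lambda M_{g_0}\rho \neq 0$, and $M_{g_0}\rho \in V_{\mu(g_0),\kappa}$. Hence $\lambda M_g\rho \neq 0$ for some $g$ with $\mu(g) = \mu(g_0)$ and $|g| \le \kappa$. By (7) and the minimality of $\gamma$, we get $|g_0| \le \kappa$. This proves Claim 1.

**Claim 2** A reachable configuration of stack height $n \ge 1$ is reachable in $O(n)$ moves.

Take a shortest computation leading to it. Call a configuration of this computation *low* if no later one has a shorter stack. The first and last configurations are low. The stack below the top of a low configuration is never touched again, so two low configurations with the same height and mode would be equal. Hence there are at most $n|Q||\Gamma|$ of them.

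Consecutive low configurations have the form $rY\zeta$ and $r'\eta\zeta$, where $|\eta|$ is bounded by the longest right-hand side of a rule. The moves between them form a shortest computation from $rY$ to $r'\eta$. There are only finitely many such pairs, which proves Claim 2.

Suppose $x \notin X_A$, and take $\gamma$ from Claim 1. Claim 2 gives a string $u$ of length $O(|x|+1)$ leading to $pZ\gamma$. If $A = [pZ]$, then $(u,\varepsilon)$ is the required witness. If $A = [pZq]$, then $x^{-1}L(pZ\gamma)$ and $L(q\gamma)$ are different languages of configurations of height $O(|x|+1)$. Lemma 3 gives a string $v$ of length $O((|x|+1)^2)$ that distinguishes them, and $(u,v)$ is the witness. This proves (ii).

For (iii), let $\gamma^R$ denote the reversal of $\gamma$. We have $x \in X_{[pZq]}$ if and only if the languages

$$\{\, \gamma^R \# v \# \mid \gamma \in R_{pZ},\ xv \in L(pZ\gamma) \,\} \quad\text{and}\quad \{\, \gamma^R \# v \# \mid \gamma \in R_{pZ},\ v \in L(q\gamma) \,\}$$

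are equal. For $[pZ]$, compare $\{\, \gamma^R\# \mid \gamma \in R_{pZ},\ x \in L(pZ\gamma) \,\}$ with $\{\, \gamma^R\# \mid \gamma \in R_{pZ} \,\}$ instead. By the preceding paragraph, it suffices to compare strings of length at most some $t = O((|x|+1)^2)$.

Each of these languages is accepted by empty stack by a DPDA of size $O(|x|+1)$. The automaton loads $\gamma$ above a bottom marker while checking the regular condition, and then simulates the given DPDA, keeping $x$ in its finite control. The standard conversions therefore yield, in polynomial time, unambiguous grammars in Chomsky normal form.

We finish with a standard identity test (cf. Bogdanov and Wee, 2005). Associate with a language $K$ the polynomial

$$\sum_{a_1 \dots a_n \in K,\ n \le t} z_{1,a_1} \cdots z_{n,a_n}$$

in commuting variables. Distinct strings give distinct monomials. Given an unambiguous grammar, dynamic programming over nonterminals and intervals of positions evaluates this polynomial in polynomial time at any point with coordinates in $\{1, \dots, 2t\}$. Two different polynomials of degree at most $t$ differ at a uniformly random such point with probability at least $1/2$ (Schwartz, 1980). ■

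## 4. A Language Outside of DT

Fix a two-counter machine for which the set $\mathrm{Halt}$ of $e \ge 1$ such that it halts from counter values $(e,0)$ is a complete recursively enumerable set (Minsky, 1967). Let $\Delta$ be its set of transitions, regarded as new letters. Each transition increments, decrements or zero-tests one counter. A string $h \in \Delta^+$ is *feasible* for a counter, from a given initial value, if it never decrements that counter at zero and zero-tests it only at zero. Put

$$\begin{aligned}
H_1 &= \{\, 1^e h \mid e \ge 1,\ h \text{ is feasible for the first counter from } e \,\}, \\
H_2 &= \{\, h \mid h \text{ is a path from the initial to the halting state, feasible for the second counter from } 0 \,\}.
\end{aligned}$$

Both languages are deterministic. Call $h$ a *run on* $e$ if $1^eh \in H_1$ and $h \in H_2$. Then $e \in \mathrm{Halt}$ exactly when there is a run on $e$. Encodings of this kind go back to Hartmanis (1967).

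All our lower bounds follow one plan. When $e$ has a run, that run provides a context in which certain strings must be told apart by the categories. Decidable categories cannot do this for the halting $e$ alone. So they also do it for some $e$ without a run, where the distributions give no such reason.

We first force a constituent, by a pumping argument in the style of Bader and Moura (1982).

**Lemma 5** *Let $G$ be a CFG for $L$. Let $\alpha, \beta, x$ be nonempty strings and $h$ a string such that $\alpha^i x \beta^j h \in L \iff i = j$ for all $i, j \ge 0$. Then there are a nonterminal $A$, factorizations $\alpha = \alpha'\sigma$ and $\beta = \tau\beta'$ with $\alpha', \beta' \neq \varepsilon$, and numbers $i,j,s,t$ such that*

$$\sigma\alpha^i x \beta^j \tau \in L(G,A), \qquad (\alpha^s\alpha',\ \beta'\beta^t h) \in C(G,A).$$

**Proof** Take a derivation tree for $\alpha^n x\beta^n h$. Call two cut points of this string *similar* if one of the following holds:

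- they are equal;
- both lie in $\alpha^n$, ends included, at a distance divisible by $|\alpha|$;
- both lie in $\beta^n$, ends included, at a distance divisible by $|\beta|$.

Since $x \ne \varepsilon$, this is an equivalence relation. Its index is bounded independently of $n$.

Descend from the root, always moving to a child with a longest yield. Each step divides the length of the yield by at most a constant, so the number of different lengths on this path tends to infinity with $n$. For large $n$, the path thus has two nodes with the same label $A$, different yields, similar left ends and similar right ends.

Replacing the upper subtree by the lower one deletes two intervals and gives $\alpha^{n-i'}x\beta^{n-j'}h \in L$ with $i'+j' > 0$. Hence $i' = j' > 0$. So the left interval lies in $\alpha^n$ and has length at least $|\alpha|$, and the right interval lies in $\beta^n$ and has length at least $|\beta|$. The lower node is as required. ■

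**Lemma 6** *Let $\alpha_e, \beta_e \in \Sigma^+$ be computable from $e$, and let $R_e \subseteq T_e \subseteq \Sigma^+$ be decidable uniformly in $e$. Suppose that for each $e \in \mathrm{Halt}$ there is a string $h$ such that*

$$\alpha_e^i\, x\, \beta_e^j\, h \in L \iff i = j \text{ and } x \in R_e \qquad (x \in T_e,\ i,j \ge 0). \tag{8}$$

*Let $(X_A)$ be an SPP of a CFG $G$ for $L$, and suppose that it does not compute $\mathrm{Halt}$. Then there are $e \notin \mathrm{Halt}$ and a set $F$ of triples $(A,\sigma,\tau)$, with $\sigma$ a proper suffix of $\alpha_e$ and $\tau$ a proper prefix of $\beta_e$, such that:*

(a) *For every $x \in R_e$, there is $(A,\sigma,\tau) \in F$ such that $L(G,A)$ meets $\sigma\alpha_e^* x \beta_e^* \tau$.*

(b) *For every $(A,\sigma,\tau) \in F$, all $(i,x,j)$ with $x \in T_e$ and $\sigma\alpha_e^i x\beta_e^j\tau \in X_A$ satisfy $x \in R_e$ and have the same value of $i - j$.*

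**Proof** Let $E$ be the set of $e \ge 1$ for which some $F$ satisfies (a) and (b). For each $e$, there are finitely many candidates for $F$. A failure of (a) is witnessed by one string $x$ and can be verified, because emptiness of the intersection of a context-free and a regular language is decidable. A failure of (b) is witnessed by at most two triples $(i,x,j)$ and can be verified with oracles for the $X_A$. So the complement of $E$ is recursively enumerable in the SPP.

Let $e \in \mathrm{Halt}$, and take $h$ as in (8). Let $F$ consist of the $(A,\sigma,\tau)$ such that $C(G,A)$ contains a context $(\alpha_e^s\alpha', \beta'\beta_e^t h)$, where $\alpha_e = \alpha'\sigma$ and $\beta_e = \tau\beta'$. Lemma 5 gives (a). If $\sigma\alpha_e^i x\beta_e^j\tau \in X_A$ with $x \in T_e$, then (3) gives

$$\alpha_e^{s+1+i}\, x\, \beta_e^{j+1+t}\, h \in L.$$

By (8), $x \in R_e$ and $i - j = t - s$. This gives (b), so $\mathrm{Halt} \subseteq E$.

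If $E = \mathrm{Halt}$, then both $\mathrm{Halt}$ and its complement are recursively enumerable in the SPP, contrary to assumption. Hence $E$ contains some $e \notin \mathrm{Halt}$. ■

We now show that decidable categories can be forced to encode any given context-free language among strings that have the same distribution.

**Proposition 7** *For every context-free language $K$ with $\varepsilon \notin K$, there is a context-free language $L_K$ with the following property. If $(X_A)$ is an SPP of a CFG for $L_K$ and does not compute $\mathrm{Halt}$, then there is a regular set $W$, closed under taking substrings, such that*

(i) *all but finitely many strings in $W$ have the same distribution in $L_K$, and*

(ii) *$K$ is a finite union of images of sets $X_A \cap W$ under rational transductions.*

*If $K$ is deterministic, $L_K$ is a union of two deterministic languages.*

**Proof** Let $K \subseteq \Omega^+$, and let $a, b, 0, 1$ be new letters. Put $\Theta = \Omega \cup \{a,b\}$ and $K' = \{\, a^n y b^n \mid n \ge 0,\ y \in K \,\}$. For $e \ge 1$, let $\phi_e$ be the homomorphism with $\phi_e(g) = g0^e1^e$ for $g \in \Theta$. Define $L_K$, over the alphabet $\Theta \cup \{0,1\} \cup \Delta$, through its complement:

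$$\overline{L_K} = \{\, \phi_e(w)\,h \mid e \ge 1,\ w \in \Theta^+ - K',\ h \text{ is a run on } e \,\}. \tag{9}$$

Consider the strings

$$g_1 0^{s_1}1^{t_1} \dots g_r 0^{s_r}1^{t_r}\, h \qquad (r, s_i, t_i \ge 1,\ g_i \in \Theta,\ h \in \Delta^+).$$

Let $U_1$ consist of those with $t_i = s_{i+1}$ for all $i < r$ and $1^{t_r}h \in H_1$. Let $U_2$ consist of those with $s_i = t_i$ for all $i$ and $h \in H_2$. Let $U_3$ consist of those with $g_1 \dots g_r \in K'$. Then $U_1$ and $U_2$ are deterministic, $U_3$ is context-free, and

$$L_K = \overline{U_1} \cup \overline{U_2} \cup U_3 = \overline{U_1} \cup \overline{U_2 - U_3}.$$

So $L_K$ is context-free. If $K$ is deterministic, then so is $U_2 - U_3$. A DPDA for it simulates one for the complement of $K'$ on the letters $g_i$, checks each block $0^{s_i}1^{t_i}$ on top of the simulated stack, and finally checks $h$. Thus $L_K$ is then a union of two deterministic languages.

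Condition (8) holds for

$$\alpha_e = \phi_e(a), \quad \beta_e = \phi_e(b), \quad T_e = \phi_e(\Omega^+), \quad R_e = \phi_e(K),$$

with $h$ a run on $e$. Take $e \notin \mathrm{Halt}$ and $F$ from Lemma 6, and let $W$ be the set of substrings of strings in $\phi_e(\Theta^*)$.

Every sufficiently long string in $W$ has a substring $g0^e1$ with $g \in \Theta$. Since there is no run on $e$, no string in (9) has such a substring. So every sufficiently long string in $W$ is accepted by all contexts, which proves (i).

By (a), (b) and (3),

$$K = \bigcup_{(A,\sigma,\tau) \in F} \{\, y \in \Omega^+ \mid \sigma\,\phi_e(a^i y b^j)\,\tau \in X_A \cap W \text{ for some } i, j \,\},$$

which proves (ii). ■

The *extended regular closure* of a family of sets is the least family that contains it and all finite sets, and is closed under Boolean operations, concatenation and Kleene star.

**Theorem 8** *There is a union $L$ of two deterministic context-free languages with the following property. If all components of an SPP of a CFG for $L$ lie in the extended regular closure of the distributional sets, then this SPP computes the halting problem. In particular, $L \notin \mathbf{DT}$.*

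**Proof** Let $L = L_K$ with $K = \{\, c^nd^n \mid n \ge 1 \,\}$. Suppose that such an SPP does not compute $\mathrm{Halt}$, and take $W$ from Proposition 7.

Consider the family of sets $X$ for which $X \cap W$ is regular. It contains the finite sets and is closed under Boolean operations. It contains every distributional set $X$, since either $X \cap W$ or $W - X$ is finite. As $W$ is closed under taking substrings,

$$XY \cap W = (X \cap W)(Y \cap W) \cap W, \qquad X^* \cap W = (X \cap W)^* \cap W.$$

So the family is also closed under concatenation and star. Hence every $X_A \cap W$ is regular. Rational transductions preserve regularity, so $K$ is regular, a contradiction. ■

## 5. Hierarchy Theorems

The grammars in this section share some conventions. For a context-free language $U$, the symbol $\langle U \rangle$ is the start symbol of a grammar for $U$ that uses only letters occurring in $U$. When $U$ is deterministic, we take the grammar from Section 3, all of whose nonterminals generate deterministic languages. These subgrammars have disjoint sets of nonterminals, which we call *auxiliary*.

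Each grammar $G_0$ below has the single initial nonterminal $S$. Besides the listed productions and those of the subgrammars, it has a production $S \to \#_B B$, with a new letter $\#_B$, for each auxiliary $B$. Consequently,

$$L(G_0,S) = \{(\varepsilon,\varepsilon)\}^{\triangleleft}, \qquad L(G_0,B) = \{(\#_B,\varepsilon)\}^{\triangleleft}. \tag{10}$$

We also use the deterministic language

$$V = \{\, 1^e 0\, b^j h \mid e \ge 1,\ j \ge 0,\ h \in \Delta^+,\ 1^eh \notin H_1 \,\}.$$

Lemma 6 will always be applied with $\alpha_e = a$ and $\beta_e = b$. Then $\sigma = \tau = \varepsilon$, and we regard $F$ as a set of nonterminals.

**Theorem 9** *There is a deterministic language in $\mathbf{FCP}(1,1)$ such that every SPP of upper sets, of every CFG for it, computes the halting problem. In particular, $\mathbf{DCFL} \not\subseteq \mathbf{DT}(1)$.*

**Proof** Let $L$ be generated by the grammar $G_0$ with productions

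$$\begin{aligned}
S &\to A\,\langle H_2 \rangle \mid \langle a^*d \rangle \langle V \rangle \mid \#_0 A \mid \#_0 A_1 \mid \#_1 A_1, \\
A &\to aAb \mid c, \\
A_1 &\to aA_1b \mid d\,\langle 1^+0 \rangle.
\end{aligned}$$

The right-hand side of each production for $S$ generates a deterministic language. A DPDA can tell which production applies from the first letter, or else from the letter $c$ or $d$ that follows a block of $a$'s, which it pushes in the meantime. So $L$ is deterministic. By (10) and

$$L(G_0,A_1) = \{(\#_1,\varepsilon)\}^{\triangleleft}, \qquad L(G_0,A) = \{(\#_0,\varepsilon)\}^{\triangleleft} \cap \{(\#_1,\varepsilon)\}^{\overline{\triangleleft}},$$

we have $L \in \mathbf{FCP}(1,1)$.

Take any CFG for $L$ and any SPP of it that does not compute $\mathrm{Halt}$. Condition (8) holds with $T_e = \{c,\ d1^e0\}$ and $R_e = \{c\}$. Lemma 6 gives $e \notin \mathrm{Halt}$, a nonterminal $B$, and $i,j$ such that

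$$a^i c\, b^j \in X_B, \qquad a^i d1^e0\, b^j \notin X_B.$$

The contexts accepting $c$ are $(\#_0a^s, b^s)$ and $(a^s, b^sh)$ with $h \in H_2$. Since there is no run on $e$, every $h \in H_2$ satisfies $1^eh \notin H_1$. So all these contexts accept $d1^e0$. Hence $a^icb^j \preccurlyeq a^id1^e0b^j$, and $X_B$ is not an upper set. ■

To obtain longer chains, we must force several strings with different distributions into the category of a single nonterminal.

**Theorem 10** *For each $n \ge 1$,*

$$\big(\mathbf{FCP}(1,1,\lfloor n/2 \rfloor + 1) \cap \mathbf{DT}(n+1)\big) - \mathbf{DT}(n) \neq \varnothing.$$

**Proof** Let $m = \lfloor n/2 \rfloor$. Split each vector in $\mathbb{N}^{3m}$ into $m$ consecutive triples, and call a triple *unbalanced* if its entries are not all equal. We define two kinds of *labels*, using distinct new letters.

- The label $c f_1^{s_1} \dots f_{3m}^{s_{3m}}$ has *level* twice the number of unbalanced triples of $(s_1, \dots, s_{3m})$.
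- For odd $k \le n$, the label $d_k$ has level $k$.

Let $Y_k$ be the set of labels of level at least $k$. It is context-free, being a finite union of concatenations of context-free languages. The labels of even level form the regular set $Y = cf_1^* \dots f_{3m}^*$. Let $L$ be generated by the grammar $G_0$ with productions

$$\begin{aligned}
S &\to A\,\langle H_2 \rangle \mid \langle a^*Y_0 \rangle\langle V \rangle, \\
S &\to \#_k A_k && (0 \le k \le n), \\
A &\to aAb \mid \langle Y \rangle\langle 1^+0 \rangle, \\
A_k &\to aA_kb \mid \langle Y_k \rangle\langle 1^+0 \rangle && (0 \le k \le n).
\end{aligned}$$

The sets $U_k = L(G_0,A_k) = \{(\#_k,\varepsilon)\}^{\triangleleft}$ decrease with $k$. Putting $U_{n+1} = \varnothing$, we have

$$L(G_0,A) = \bigcup_{r=0}^{m} (U_{2r} - U_{2r+1}) = U_0 - (U_1 - (\dots - U_n)).$$

Together with (10) and Proposition 1, this gives $L \in \mathbf{FCP}(1,1,m+1) \cap \mathbf{DT}(n+1)$.

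**Claim 3** Let $e \notin \mathrm{Halt}$, and let $y$ be a label of level $k$. The contexts accepting $a^i y 1^e0\, b^j$ are exactly

$$\begin{aligned}
&(a^s,\ b^th) && \text{with } h \in \Delta^+ \text{ and } 1^eh \notin H_1, \\
&(\#_{k'}a^s,\ b^t) && \text{with } k' \le k \text{ and } t - s = i - j.
\end{aligned}$$

No auxiliary nonterminal generates a string containing both $0$ and the first letter of a label. So a string of $L$ containing both comes from one of the displayed productions for $S$. It then has exactly one label and one $0$. The production $S \to \langle a^*Y_0 \rangle\langle V \rangle$ gives the first family of contexts, and the productions $S \to \#_{k'}A_{k'}$ give the second. The production $S \to A\langle H_2 \rangle$ adds nothing, since $h \in H_2$ implies $1^eh \notin H_1$. This proves Claim 3.

**Claim 4** If finitely many context-free subsets of $Y$ cover $Y$, one of them contains labels of all the levels $0, 2, \dots, 2m$.

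This is trivial for $m = 0$, so let $m \ge 1$. The exponent vectors of a context-free subset of $f_1^* \dots f_{3m}^*$ form a finite union of linear sets whose periods have at most two nonzero coordinates (Ginsburg, 1966, Theorem 5.4.2). Thus finitely many such linear sets, each arising from one of the given languages, cover $\mathbb{N}^{3m}$. Let $M$ bound all coordinates of their constants and periods. Choose $t_1, \dots, t_m$ with

$$t_r > M\big(1 + 3(t_1 + \dots + t_{r-1})\big).$$

The vector $\mathbf{t} = (t_1,t_1,t_1, \dots, t_m,t_m,t_m)$ lies in one of the linear sets. Write it as the constant of that set plus a sum of its periods. Periods that are nonzero on one of the first $r-1$ triples occur at most $3(t_1 + \dots + t_{r-1})$ times in this sum. By the choice of $t_r$, some period $\mathbf{p}_r$ therefore vanishes on the first $r-1$ triples but not on the $r$th.

Starting from $\mathbf{t}$, add a positive multiple of $\mathbf{p}_r$ for $r = m, m-1, \dots, 1$ in turn. At step $r$, the first $r-1$ triples stay balanced. The $r$th becomes unbalanced, since one or two of its entries change. Each later triple is already unbalanced and becomes balanced for at most one choice of the multiple, which we avoid. We thus obtain vectors with exactly $0, 1, \dots, m$ unbalanced triples in the same linear set. This proves Claim 4.

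Now let $G$ be any CFG for $L$, with an SPP $(X_B)$ of decidable sets. Condition (8) holds with $T_e = Y_01^e0$ and $R_e = Y1^e0$. Take $e \notin \mathrm{Halt}$ and $F$ from Lemma 6. By (a), the context-free sets

$$\{\, y \in Y \mid L(G,B) \cap a^*y1^e0\,b^* \neq \varnothing \,\} \qquad (B \in F)$$

cover $Y$. By Claim 4, there is a single $B \in F$ such that, for every even $k \le n$, the set $X_B$ contains a string

$$x_k = a^{i_k} y_k 1^e0\, b^{j_k}$$

with $y_k$ of level $k$. By (b), the differences $i_k - j_k$ are all equal. For odd $k \le n$, put $x_k = a^{i_0} d_k 1^e0\, b^{j_0}$. Again by (b), these strings are not in $X_B$.

Claim 3 gives $x_0 \preccurlyeq x_1 \preccurlyeq \dots \preccurlyeq x_n$. So $X_B$ has rank at least $n+1$, and $L \notin \mathbf{DT}(n)$. ■

Taking $n = 2m$ and using (4), we see that $\mathbf{FCP}(1,1,m+1)$ is not contained in $\bigcup_{k,l} \mathbf{FCP}(k,l,m)$. Moreover, $m$ disjuncts remain insufficient when they may use infinitely many contexts, as long as the categories are decidable.

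A variant of the construction shows that the finite levels do not exhaust $\mathbf{DT}$.

**Theorem 11** $\mathbf{DT} - \bigcup_{n \ge 1} \mathbf{DT}(n) \neq \varnothing$.

**Proof** Take the labels to be the strings $cf^k$, of level $k$, so that $Y_0 = cf^*$ and $Y = c(ff)^*$. Use the productions from the proof of Theorem 10 with $k = 0$ only, and add

$$S \to \#_1\, \langle \{\, f^s a^i c f^k \mid i \ge 0,\ s \le k \,\} \rangle\, \langle 1^+0\,b^* \rangle.$$

Then $L(G_0,A)$ consists of the strings $x \in \{(\#_0,\varepsilon)\}^{\triangleleft}$ for which the largest $s$ with $\#_1f^sx \in L$ is even. This set is decidable and distributional. Every other nonterminal is defined by one positive context, so $L \in \mathbf{DT}$.

For $e \notin \mathrm{Halt}$, the argument for Claim 3 shows that the contexts accepting $a^icf^k1^e0\,b^j$ are those listed there with $k' = 0$, together with all $(\#_1f^sa^{s'}, b^t)$ with $s \le k$. So for fixed $i - j$, the distribution depends only on $k$ and increases with it.

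Given any CFG for $L$ with a decidable SPP, apply Lemma 6 as before. By (a) and the pigeonhole principle, some $X_B$ with $B \in F$ contains such strings for infinitely many even $k$. By (b), they have the same value of $i - j$, and $X_B$ contains no such string with $k$ odd. Hence $X_B$ has arbitrarily long alternating chains. ■

## 6. Conclusion

Closed sets provide categories for every context-free grammar, so as far as existence goes, negative contexts are never needed. Their role is to make categories computable. For deterministic languages they always do so (Theorem 4), and sometimes no monotone test does (Theorem 9). The reason is visible in (6). Positive contexts express an inclusion between languages of configurations, and adding negative contexts turns it into an equality. For DPDAs, inclusion is undecidable and equality is decidable.

Theorem 8 shows that no further enlargement of the stock of terminating distributional tests, with or without regular operations, brings all context-free languages within the dual approach. By Proposition 7, decidable categories must sometimes make context-free distinctions, as complicated as one likes, among strings that no context tells apart. By Proposition 2, the halting problem in Theorems 8 and 9 cannot be replaced by a problem of higher Turing degree.

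We leave two questions open. The language of Theorem 8 has a grammar with at most two derivation trees per string, and we do not know whether every unambiguous context-free language belongs to $\mathbf{DT}$. Nor do we know whether the randomization in Theorem 4 can be removed while keeping polynomial time.
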